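\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\pl}{\ell^{O(1)}}

\begin{document}

\title{Pointwise computability of polynomial ordinary differential equations in square-root memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that for a fixed polynomial system of ordinary differential equations with rational data and a bounded solution, the solution at time $T$ can be computed to $T$ binary places with $O(\sqrt{T\log T})$ bits of working memory. Time-stepping needs memory proportional to $T$ when the system is chaotic. For the Lorenz system, $\mu$ bits of memory thus suffice to reach times of order $\mu^2/\log\mu$ rather than $\mu$. For systems of $N$ equations of bounded degree, with the solution and the coefficient sums bounded by one, the memory is $\sqrt{NT}$ up to logarithmic factors. The proof combines error correction by the dual problem with the tree evaluation procedure of Cook and Mertz. The algorithm is slow: in fixed dimension its running time is bounded only by $2^{O(\sqrt{T\log T})}$. We also prove that an exponent of $T$ below $1/2$, valid for systems whose dimension is polylogarithmic in $T$, would improve Williams's square-root space simulation of multitape Turing machines.
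\end{abstract}

\section{Introduction}

We study how much memory it takes to solve the initial value problem
\begin{equation}\label{eq:ivp}
\begin{split}
\dot u(t)&=f(u(t)),\quad t\in(0,T],\\
u(0)&=u_0,
\end{split}
\end{equation}
accurately at a distant time $T$. Here $f:\real^N\to\real^N$ is a polynomial. Many equations with explicit time dependence or elementary functions can be put in this form by adding variables. We are interested in the true solution with the given initial value, and not in a shadowing orbit or a statistical average.

The limits of pointwise computability were investigated by Estep and Johnson~\cite{EJ} and by Kehlet and Logg~\cite{KL}. The latter bound the accumulated round-off error in terms of a stability factor, which is obtained from the dual problem. For the Lorenz system they observe that this factor grows like $10^{0.388T}$. Each decimal digit of precision therefore buys about $2.5$ units of time, and they use 420 digits to reach $T=1000$. For interval maps, Spandl~\cite{Spandl} identifies the corresponding growth rate of the required precision with the Lyapunov exponent. The rigorous solvers known to us, such as that of~\cite{PG}, likewise store a number of digits at least proportional to $T$ on chaotic problems. Up to polynomial factors, precision has been shown to correspond to space complexity~\cite{BB}. These results suggest that the horizon of computability of a chaotic system is proportional to the memory of the computer.

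In this work we show that the horizon is at least nearly quadratic in the memory. Our algorithm works with numbers that have of order $T$ digits, but never stores one of them. The main observation is that, on a time slab of length $B$, the sequential part of the computation involves only the leading $O(B)$ digits of the state. All the other digits can then be produced in parallel, from the residuals and the dual solution.

To turn this into a memory bound we use the tree evaluation procedure of Cook and Mertz~\cite{CM}. We follow the strategy of Williams~\cite{Williams}, who cut time into blocks to simulate $t$ steps of a multitape Turing machine in space $O(\sqrt{t\log t})$. His theorem does not itself give a saving here. A time-stepping method spends of order $T^2$ operations just writing down its states, and the square root of that is $T$. Moreover, a Turing machine touches only $O(B)$ bits in $B$ steps, whereas a nonlinear flow changes every digit at every step.

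Two further ingredients are classical. Steering a long computation by the leading digits goes back to Lehmer's algorithm for the greatest common divisor~\cite{Lehmer}. Newton's method over many time steps at once is a standard parallel method~\cite{BZ}; see~\cite{Gonzalez} for a recent account, including its difficulties with chaos.

\section{Main result}

Throughout, $\|\cdot\|$ is the maximum norm or the induced matrix norm, and $d\ge2$ is fixed. We call the problem~\eqref{eq:ivp} \emph{normalised} if
\begin{itemize}
\item $f$ has degree at most $d$, its coefficients and $u_0$ are rational, and $T$ is a positive integer;
\item in each component of $f$, the absolute values of the coefficients sum to at most $1$;
\item the solution exists and satisfies $\|u(t)\|\le1$ on $[0,T]$.
\end{itemize}
Any fixed rational polynomial system with a bounded solution becomes normalised after scaling $u$ and $t$ by constants. To \emph{solve the problem to $n$ places} is to output a vector $U$ with $\|U-u(T)\|\le2^{-n}$.

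Algorithms are deterministic. The input $(f,u_0,T,n)$ is read-only and the output is write-only. \emph{Memory} means the total number of bits of working storage, including all counters. We let $L\ge N$ be the length of the input and set
\[
\ell=\lceil\log_2(L+T+n)\rceil .
\]
Implied constants may depend on $d$.

We prove below that a normalised problem can be solved to $n$ places with memory
\[
\sqrt{NT}\,\pl\quad\text{in general},\qquad\qquad O(\sqrt{T\ell})+\pl\quad\text{for fixed $N$}
\]
(Theorems~\ref{th:general} and~\ref{th:fixed}). By comparison, time-stepping stores of order $N(T+n)$ bits on a chaotic problem. The first bound comes from an estimate of the form
\[
\text{memory}\ \lesssim\ N\log S(B)+T/B ,
\]
up to logarithmic factors, where $S(B)$ is the stability factor on slabs of $B$ steps (Theorem~\ref{th:stability}). A single slab gives the usual rule for the number of digits, while balancing the two terms gives the square root.

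Conversely, $t$ steps of a multitape Turing machine can be encoded in a normalised quadratic problem with $T=t(\log t)^{O(1)}$ and $N=(\log t)^{O(1)}$ (Theorem~\ref{th:simulation}). The exponent of $T$ in the general bound can therefore not be lowered without lowering the exponent in Williams's theorem.

\section{Error analysis}\label{sec:error}

Numbers are written in two's complement fixed-point form, so that truncation amounts to selecting leading bits. We call a quantity \emph{moderate} if it is at most $2^{O(\ell)}$. A \emph{shallow circuit} is a Boolean circuit of fan-in two, moderate size and depth $\pl$, whose wiring can be computed with memory $\pl$. We use three standard facts.

\begin{itemize}
\item[(F1)] Sums and products of moderately many integers of moderate length, and integer quotients of two such integers, are computed by uniform threshold circuits of constant depth and moderate size~\cite{HAB}. In particular, they are computed by shallow circuits.
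\item[(F2)] An output bit of a shallow circuit can be found by depth-first evaluation. This takes memory $\pl$, plus the memory needed to produce one input bit~\cite{Borodin}.
\item[(F3)] Consider a uniform arithmetic circuit with binary operations $+,-,\times$, of moderate size and depth $D=\pl$. Suppose that all its exact values are at most $2^Q$ in modulus, with $Q$ moderate. Then for moderate $P$ a shallow circuit computes its outputs to $P$ places.
\end{itemize}

To see (F3), work with $P'=P+(Q+2)D$ places and with inputs accurate to $2^{-P'}$. By induction, the error at depth $j$ is at most $2^{(Q+2)j-P'}$. By (F1) and (F2), the binary digits of the data and of other rational constants of moderate length are available with memory $\pl$, and we treat them as input bits.

We use the fixed time step $\tau=4^{-d}/2$ and put $M=T/\tau$. On the complex ball of radius $4$ we have $\|f\|\le4^d$. Hence, for complex $x$ with $\|x\|\le3$, the solution $y$ with $y(0)=x$ is holomorphic in $|t|<2\tau$ and satisfies $\|y\|\le4$ there. Let $\Phi(x)=y(\tau)$ be the exact step map.

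Cauchy's estimate along complex lines gives $\|D\Phi\|\le8$ on the ball of radius $5/2$. For complex $x,x'$ in the ball of radius $2$, it further gives
\begin{equation}\label{eq:cauchy}
\begin{gathered}
\|D\Phi(x)\|\le4,\qquad \|D\Phi(x')-D\Phi(x)\|\le16\|x'-x\|,\\
\|\Phi(x')-\Phi(x)-D\Phi(x)(x'-x)\|\le8\|x'-x\|^2 .
\end{gathered}
\end{equation}
These constants do not depend on $N$.

We first note that a single step can be computed in parallel. The proof is the power series Newton iteration of Brent and Kung~\cite{BK}.

\begin{lemma}[Single step]\label{lem:step}
For moderate $P$, there is a shallow circuit which, given a real vector $x$ of moderate length with $\|x\|\le2$, computes $\Phi(x)$ and $D\Phi(x)$ with error at most $2^{-P}$.
\end{lemma}

\begin{proof}
The Taylor coefficients of $y(t)=\sum_j a_jt^j$ satisfy $\|a_j\|\le4(2\tau)^{-j}$. If $K$ is the least power of two with $K\ge P+4$, the first $K$ terms therefore give $\Phi(x)$ to within $2^{-P-1}$.

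Let $y_m$ be the sum of the first $m$ terms, where $m$ is a power of two. Modulo $t^{2m}$, the difference $\delta=y_{2m}-y_m$ satisfies
\[
\delta=r+\mathcal K\delta,\qquad r=x-y_m+\int_0^tf(y_m),\qquad \mathcal K\delta=\int_0^tf'(y_m)\,\delta .
\]
On vector polynomials modulo $t^{2m}$, the operator $\mathcal K$ is a matrix of order $2mN$ with $\mathcal K^{2m}=0$. Thus $\delta=\prod_{2^j<2m}(I+\mathcal K^{2^j})\,r$.

Repeated squaring, for each of the $\log_2K$ doublings of $m$, gives an arithmetic circuit of moderate size and depth $O(\ell^3)$. The entries of $r$ and $\mathcal K$ are at most $2^{O(K)}$, so all exact values are at most $(N2^{K})^{O(K)}$. Now (F3) gives $\Phi(x)$.

For $D\Phi(x)$, take difference quotients with increments $\pm\zeta$ that point into the ball of radius $2$. By~\eqref{eq:cauchy} the error in the matrix norm is at most $8N\zeta$, so a moderate number of additional places suffices.
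\end{proof}

For an orbit $y_{m}=\Phi(y_{m-1})$, we write
\[
Z_{m,k}=D\Phi(y_{m-1})\cdots D\Phi(y_k),\qquad Z_{m,m}=I .
\]
The $i$th row of $Z_{m,k}$ is the value at time $k\tau$ of the solution of the dual problem $-\dot z=f'(y)^\top z$, with the $i$th unit vector as data at time $m\tau$. Along the exact solution $y_m=u(m\tau)$, we define the \emph{stability factor}
\begin{equation}\label{eq:S}
S(B)=\max\{\|Z_{m,k}\|:\ 0\le k\le m\le M,\ m-k\le B\}\le4^B .
\end{equation}

Given an integer $b$ and a vector $x$, the \emph{coarse solution} $V_0,\dots,V_B$ is defined as follows. The vector $V_0$ is $x$ truncated to $3b+1$ places. The vector $V_m$ is obtained from $V_{m-1}$ by applying Lemma~\ref{lem:step} with $P=3b+1$ and truncating to $3b+1$ places. Since this is a Boolean computation, it is defined for every bit string $V_0$, whether meaningful or not. By (F2),
\begin{equation}\label{eq:coarse}
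\begin{gathered}
\text{each bit of each $V_m$ is a function of the $O(Nb)$ bits of $V_0$,}\\
\text{and can be computed from them with memory $O(Nb)+\pl$.}
\end{gathered}
\end{equation}

We now show that the coarse solution is the only sequential part of a slab.

\begin{theorem}[Time slab]\label{th:slab}
Let $y_0,\dots,y_B$ be a real orbit of $\Phi$ with $\|y_m\|\le3/2$ and $\|Z_{m,k}\|\le S$ for $0\le k\le m\le B$. Let $\Gamma=2^b\ge64(B+1)S$, and let $B$, $b$, $P$ be moderate. Then there is a shallow circuit, depending only on $f$, $B$, $b$, $P$ and the length of $x$, with the following property. If $x$ has moderate length and
\[
\|x-y_0\|\le\delta,\qquad 2^{-P}\le\delta\le\tfrac12\Gamma^{-3},
\]
then the circuit computes, from $x$ and its coarse solution, a vector $x'$ with $P+1$ places such that $\|x'-y_B\|\le\Gamma\delta$.
\end{theorem}

\begin{proof}
We first show that $\|V_m-y_m\|\le\Gamma^{-2}$ for all $m$. We have $\|V_0-y_0\|\le\Gamma^{-3}$. If the claim holds up to $m-1$, then by~\eqref{eq:cauchy}
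\[
V_j-y_j=D\Phi(y_{j-1})(V_{j-1}-y_{j-1})+r_j,\qquad \|r_j\|\le\Gamma^{-3}+8\Gamma^{-4}\le2\Gamma^{-3},
\]
for $1\le j\le m$. It follows that $\|V_m-y_m\|\le2(B+1)S\Gamma^{-3}\le\Gamma^{-2}$.

Next, let $U_0,\dots,U_B$ be any approximation with $\max_m\|U_m-y_m\|\le e\le\Gamma^{-2}$. Let $\hat Z_{m,k}$ be the products of the matrices $D\Phi(U_j)$. Then
\[
\hat Z_{m,k}=Z_{m,k}+\sum_{j=k}^{m-1}Z_{m,j+1}\bigl(D\Phi(U_j)-D\Phi(y_j)\bigr)\hat Z_{j,k}.
\]
Since $16eBS\le1/2$, this gives $\|\hat Z_{m,k}\|\le2S$.

Define the residuals $R_0=U_0-x$ and $R_m=U_m-\Phi(U_{m-1})$. By~\eqref{eq:cauchy},
\[
U_m-y_m=D\Phi(U_{m-1})(U_{m-1}-y_{m-1})+R_m+\rho_m,\qquad\|\rho_m\|\le8e^2 .
\]
We obtain the error representation
\begin{equation}\label{eq:representation}
U_m-y_m=\sum_{k=0}^m\hat Z_{m,k}R_k+\hat Z_{m,0}(x-y_0)+\sum_{k=1}^m\hat Z_{m,k}\rho_k .
\end{equation}

The first sum is computable. Let $U_m'$ be $U_m$ minus this sum, computed with error at most $2^{-P}$ and stored with $P+1$ places. One shallow circuit does this for all $m$. It applies Lemma~\ref{lem:step} at all the points $U_m$ and forms the products and sums by balanced trees. All exact values are at most $2^{O(B)}$, so (F3) applies. By~\eqref{eq:representation}, the new error is at most
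\[
2S\delta+16BSe^2+2^{-P}\le\Gamma\max\{e^2,\delta\},
\]
which is again at most $\Gamma^{-2}$.

We start from $U=V$ and repeat the correction. Since $\Gamma^2\delta^2\le\delta$, induction shows that the error after $j$ corrections is at most $\Gamma\max\{\Gamma^{-2-2^j},\delta\}$. After $\lceil\log_2P\rceil=O(\ell)$ corrections it is at most $\Gamma\delta$. The composition of these circuits is shallow, and we let $x'$ be the final $U_B$.
\end{proof}

\begin{remark}
The first sum in~\eqref{eq:representation} is a discrete form of the dual-weighted residual that is used in~\cite{KL} to estimate the error. Here it is subtracted from the solution, which makes it a Newton step. Note that the precision $P$ may be far larger than $b$.
\end{remark}

\section{Memory estimates}

Theorem~\ref{th:slab} describes the solution of~\eqref{eq:ivp} as a circuit of small depth, in which some gates depend on many bits. The following lemma evaluates such a circuit without storing the inputs of these gates at every level.

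A \emph{network} with parameters $(k,W)$ is a directed acyclic graph with at most $W$ nodes, each carrying a value in $\{0,1\}$. The values of the sources are given. Every other node $g$ has the value
\[
v_g=F_g(\sigma_1,\dots,\sigma_k),\qquad \sigma_i=\sum_hw_{g,i,h}\,v_h .
\]
Here $h$ runs over the predecessors of $g$, the weights are nonnegative integers with $\sum_hw_{g,i,h}<W$, and $F_g:\{0,\dots,W-1\}^k\to\{0,1\}$ is arbitrary. Boolean gates and threshold gates are special cases.

The lemma is the procedure of Cook and Mertz~\cite{CM}, with sums accumulated in one register as in~\cite{BCKLS}, and with several bits packed in one field element as in~\cite{Goldreich}. We include the proof since we need this particular form.

\begin{lemma}[Evaluation of networks]\label{lem:network}
Suppose that a network has depth $D$, and that its graph, weights, source values and functions $F_g$ can be computed with memory $\mu_0$. Then the value of any node can be computed with memory $O\bigl((k+D)\log(kW)+\mu_0\bigr)$.
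\end{lemma}

\begin{proof}
Choose a prime $p$ with $kW<p\le2kW$. Let $\hat F_g$ be the polynomial over $\FF_p$ that interpolates $F_g$ and has degree less than $W$ in each variable. Its total degree is less than $p-1$. Since $\sum_{a\ne0}a^j=0$ for $0<j<p-1$, we have
\begin{equation}\label{eq:cm}
-\sum_{a\in\FF_p\setminus\{0\}}\hat F_g(ar+\sigma)=\hat F_g(\sigma)\qquad\text{for all }r,\sigma\in\FF_p^k .
\end{equation}

We keep $k+1$ registers with values in $\FF_p$. We define a procedure $\mathrm{Add}(g,j,c)$ which adds $cv_g$ to register $j$ and leaves the other registers unchanged, whatever their contents. For a source this is done directly. Otherwise, let $j_1<\dots<j_k$ be the other registers, and do the following for each $a\in\FF_p\setminus\{0\}$.
\begin{enumerate}
\item Multiply the registers $j_1,\dots,j_k$ by $a$.
\item Call $\mathrm{Add}(h,j_i,w_{g,i,h})$ for every $i$ and every predecessor $h$.
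\item Evaluate $\hat F_g$ at the contents of the registers $j_1,\dots,j_k$, and subtract $c$ times the result from register $j$.
\item Repeat step 2 with the weights negated, and divide the registers $j_1,\dots,j_k$ by $a$.
\end{enumerate}

Let $r$ be the original contents of the registers $j_1,\dots,j_k$. By induction on the depth, they contain $ar+\sigma$ in step 3, and they contain $r$ again after step 4. By~\eqref{eq:cm}, register $j$ increases by $cv_g$ in total. One call with all registers zero and $c=1$ thus returns $v_g$.

The registers take $O(k\log p)$ bits. Each level of the recursion stores only $g,j,c,a,i,h$ and the step number, which is $O(\log p)$ bits. Finally, $\hat F_g$ is evaluated by summing Lagrange's formula over $\{0,\dots,W-1\}^k$, which takes $O(k\log p+\mu_0)$ bits. This evaluation makes no recursive calls, so its memory is shared by all levels.
\end{proof}

\begin{theorem}[Memory in terms of the stability factor]\label{th:stability}
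Let the problem~\eqref{eq:ivp} be normalised. Let integers $1\le B\le M$ and $b$ be given such that $2^b\ge64(B+1)S(B)$. Then the problem can be solved to $n$ places with memory
\[
(Nb+M/B)\,\pl .
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:S}, the value $b=3B+6$ is always admissible, so we may assume $b\le3B+6$. Divide the $M$ steps into $J=\lceil M/B\rceil$ slabs of at most $B$ steps, and set $P=n+b(J+4)$.

Start from $u_0$ truncated to $P+1$ places, and apply Theorem~\ref{th:slab} on each slab in turn. After $j\le J$ slabs, the error is at most $\delta_j=2^{bj-P}\le2^{-n}\Gamma^{-4}$. The hypothesis on $\delta$ therefore holds on every slab, and the final error is at most $2^{-n}$.

We regard this computation as a network with moderate $W$. Each slab consists of one layer of nodes for the bits of the coarse solution, followed by a shallow circuit. By~\eqref{eq:coarse}, we may take $k=O(Nb)$, with one bit in each $\sigma_i$, and $\mu_0=O(Nb)+\pl$. The depth is $J\pl$. Applying Lemma~\ref{lem:network} to each output bit in turn proves the theorem.
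\end{proof}

\begin{theorem}[General dimension]\label{th:general}
A normalised problem can be solved to $n$ places with memory $\sqrt{NT}\,\pl$.
\end{theorem}

\begin{proof}
If $T\ge N$, apply Theorem~\ref{th:stability} with $B=\lceil\sqrt{T/N}\rceil$ and $b=3B+6$.

If $T<N$, compose $M$ copies of the circuit of Lemma~\ref{lem:step}, with $P=n+2M+3$. By~\eqref{eq:cauchy}, the error after $m$ steps is at most $4^{m+1}2^{-P}$. Lemma~\ref{lem:network} with $k=2$ evaluates the resulting circuit with memory $T\pl\le\sqrt{NT}\,\pl$.
\end{proof}

\begin{remark}
When $N$ is much larger than $T$, this memory is too small to hold even one digit of each component of the solution.
\end{remark}

In fixed dimension, the logarithmic factors can be reduced to those in Williams's bound. The idea is to move the Newton iteration inside the functions $F_g$, where its cost is paid only once, and to restore the dependence on the trailing digits by interpolation.

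\begin{theorem}[Fixed dimension]\label{th:fixed}
For fixed $N$, a normalised problem can be solved to $n$ places with memory $O(\sqrt{T\ell})+\pl$.
\end{theorem}

\begin{proof}
We use $J=\lceil M/B\rceil$ slabs of at most $B$ steps, and put
\[
P=n+2B(J+1)+J+3,\qquad R=4^{-B}/2,\qquad \rho=8^{-N-1}R .
\]
Consider one slab. Let $y_0$ be the exact solution at its start and let $\Psi$ be the corresponding iterate of $\Phi$. By~\eqref{eq:cauchy}, orbits that start in the complex ball $\|y-y_0\|\le R$ stay within distance $1/2$ of the exact solution throughout the slab. On this ball, $\Psi$ is therefore holomorphic, bounded by $2$, and Lipschitz with constant $4^B$.

Suppose that $\|x-y_0\|\le R/4$. Write $x=\tilde x+\rho\xi$, where $\tilde x\in\rho\mathbb Z^N$ and $\xi\in[0,1)^N$. Thus $\tilde x$ consists of the leading $O(B)$ bits of $x$, and $\xi$ consists of the rest. Let $q$ be the least power of two with $q\ge P+N+1$. We approximate $\Psi(x)$ by
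\begin{equation}\label{eq:interpolant}
\sum_{j\in\{0,\dots,q-1\}^N}\Psi(\tilde x+\rho j/q)\prod_{i=1}^N\lambda_{j_i}(\xi_i),
\qquad
\lambda_a(\xi)=\prod_{\substack{0\le c<q\\ c\ne a}}\frac{q\xi-c}{a-c}.
\end{equation}

On $[0,1]$ we have $\sum_a|\lambda_a|\le(2q)^{q-1}/(q-1)!\le8^q$. The cube $\tilde x+\rho[0,1]^N$ lies within distance $R/2$ of $y_0$. By Cauchy's estimate, interpolation in one variable therefore has error at most $2(2\rho/R)^q$. Interpolating in one variable at a time, we find that the error of~\eqref{eq:interpolant} is at most
\[
N\,8^{(N-1)q}\cdot2\,(8^{-N}/4)^q\le2^{-P-2}.
\]

We need the nodal values in~\eqref{eq:interpolant} to within $8^{-Nq}2^{-P-2}$. To obtain them, apply Theorem~\ref{th:slab} to the orbit that starts at the node $\tilde x+\rho j/q$. Take $S=4^B$ and $b=3B+6$, use the precision $P^*=P+3Nq+3b+3$, and let $\delta=2^{-P^*}$.

For a given $j$, each bit of the result is a function of $\tilde x$ alone. By (F2) and~\eqref{eq:coarse}, this function can be computed with memory $O(B)+\pl$, if the bits of the coarse solution are recomputed whenever they are needed. We make each such bit a single node of the network. Its arguments $\sigma_i$ hold the bits of $\tilde x$ in groups of $\ell$, so that $k=O(B/\ell+1)$.

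Since $N$ is fixed, the sum~\eqref{eq:interpolant} has moderately many terms. By (F1), a threshold circuit of constant depth evaluates it from $\xi$ and the approximate nodal values, and truncates the result to $P+2$ places. Each slab is thus a network of \emph{constant} depth, and its output $x'$ satisfies
\[
\|x'-\Psi(y_0)\|\le4^B\|x-y_0\|+2^{-P}.
\]
Starting from $u_0$ truncated to $P+2$ places, the error never exceeds $(J+1)4^{BJ}2^{-P}\le2^{-n}R/4$. This verifies both the assumption on $x$ and the final accuracy.

Lemma~\ref{lem:network} now gives the memory bound $O(B+J\ell)+\pl$. It remains to take $B=\min\{M,\lceil\sqrt{T\ell}\,\rceil\}$.
\end{proof}

\section{Sharpness of the estimates}

We first explain why two features of the setting are needed.

\begin{remark}[Time-stepping]\label{rem:marching}
Suppose that a method loads the initial value into its memory, and then outputs $u(1),\dots,u(T)$ to $n$ places without consulting the data again. Two initial values whose solutions differ by more than $2^{1-n}$ at one of these times must lead to different memory states. If the flow has positive topological entropy on a compact invariant set, then for a suitable fixed $n$ there are $2^{\Omega(T)}$ such initial values, and by continuity they may be taken rational. Such a method therefore needs $\Omega(T)$ bits. The algorithms above escape this bound by returning to the data.
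\end{remark}

\begin{remark}[Finite smoothness]\label{rem:smooth}
Linear memory is also necessary if the right-hand side is only of class $C^r$ and is accessed through point values. This follows from the usual adversary argument. Consider $\dot u=u-u^2+g(t)$ with $u(0)=0$, where $g\ge0$ is supported in $(0,1)$ and $\|g\|_{C^r}\le1$. Then $0\le u\le2$.

If an algorithm samples $Q$ points when $g=0$, then some admissible $g$ vanishes at these points and has $\int g\ge c_r(Q+1)^{-r-1}$. For this $g$ we have $u(1)\ge e^{-1}\int g$, and hence $u(T)\ge1/2$ once $T\ge(r+1)\ln(Q+1)+C_r$. An error below $1/4$ thus requires $2^{\Omega(T/(r+1))}$ samples. A halting machine with $\mu$ bits of memory makes at most $2^{O(\mu+\log T)}$ steps, so $\mu=\Omega(T/(r+1))$.
\end{remark}

We next turn to the exponent $1/2$. Polynomial equations are known to simulate Turing machines with polynomial slowdown~\cite{BGP}. To compare exponents, we need a bounded solution and an almost linear slowdown. Our construction uses the stack encoding of~\cite{SS} and Bennett's method for erasing intermediate results~\cite{Bennett}. The main difficulty is that an analytic vector field cannot be switched off exactly. We overcome it with a clock whose pulses are doubly exponentially small between ticks.

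\begin{theorem}[Simulation]\label{th:simulation}
Fix a deterministic multitape Turing machine. Given $t$ and a word of length at most $t$ on which the machine halts within $t$ steps, one can construct with memory $(\log t)^{O(1)}$ a normalised problem with
\[
d=2,\qquad N=(\log t)^{O(1)},\qquad T=t(\log t)^{O(1)},\qquad L=t^{O(1)},
\]
whose solution to $3$ places determines whether the machine accepts the word.
\end{theorem}

\begin{proof}
We may assume that $t$ is large. In this proof, constants may depend on the machine.

\emph{The machine as a polynomial map.} Replace the tapes by binary stacks, padded with zeros. The new machine halts within $t'=O(t)$ steps and then idles, and one bit of its state records acceptance. In each step it reads a word $s$ of fixed length, consisting of the state bits and the top bits of the stacks. It then changes its state, and pushes, pops or keeps each stack. For each bit of $s$ we add a history stack, on which that bit is pushed at every step.

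Encode a stack $s_1s_2\dots$ as $x=\sum_i3s_i4^{-i}$, and a state bit as $0$ or $1$. Every coordinate of a configuration $X$ then lies in $[0,\frac14]\cup[\frac34,1]$, and its nearest integer is the bit to be read. Pushing a bit $a$ is the map $x\mapsto(x+3a)/4$, and popping is its inverse. For given $s$, the configuration $X$ and its successor $X'$ are thus affine functions of each other. Multilinear interpolation in $s$ gives fixed rational polynomial maps $G$ and $H$ with
\[
X'=G(X,s),\qquad X=H(X',s).
\]

\emph{Reading a bit.} Let $k=\lceil2\log_2t\rceil+2$ and $\eta=(3/4)^{2^k}\le2^{-t^2}$. The polynomial $\chi(x)=3x^2-2x^3$ maps $[0,1]$ to itself, and satisfies $3\chi(x)\le(3x)^2$ and $\chi(1-x)=1-\chi(x)$. Its $k$th iterate therefore maps each coordinate $x$ of a configuration to within $\eta$ of the nearest integer.

To add this bit to a register, we use auxiliary registers $c_1,\dots,c_k$, which are initially zero. We add $\chi(x)$ to $c_1$, then $\chi(c_1)$ to $c_2$, and so on. We add $c_k$ to the target, and then undo the first $k$ additions in reverse order. Subtraction of a bit is done in the same way.

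\emph{One step.} With further registers $Y$ and $s$, initially zero, run the following program:
\begin{enumerate}
\item add to $s$ the bits read from $X$;
\item add $G(X,s)$ to $Y$, and then subtract $H(Y,s)$ from $X$;
\item add $Y$ to $X$, and then subtract $X$ from $Y$;
\item subtract from $s$ the top bits of the history stacks in $X$.
\end{enumerate}
The program has $m=O(k)$ instructions $w\mapsto w+g_j(w)$, where $w$ is the vector of all registers. Each $g_j$ is a polynomial field of bounded degree and bounded coefficient sums, and it does not depend on the coordinates that it changes.

In the \emph{ideal execution}, the exact bit is added to or subtracted from the target in place of $c_k$. The ideal execution keeps all registers in $[0,1]$, replaces $X$ by $X'$, and returns the other registers to zero. Each of its increments differs from $g_j(w)$ by at most $\eta$.

\emph{The clock.} Let $\theta$ be the independent variable and put $K=km^2$. For $j=1,\dots,m$, let $\varphi=\theta-(2j-1)\pi/m$ and introduce the variables
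\[
\alpha=\ln2\,\cos\varphi,\quad \beta=\ln2\,\sin\varphi,\quad v=2^{-K(1+\cos\varphi)},\quad p_i=2^iv\exp(-2^iv)\quad(0\le i\le2K).
\]
They all lie in $[-1,1]$, and differentiation gives the polynomial system
\begin{equation}\label{eq:clock}
\dot\alpha=-\beta,\quad\dot\beta=\alpha,\quad\dot v=K\beta v,\quad\dot p_0=K\beta(p_0-vp_0),\quad\dot p_i=K\beta(p_i-4p_{i-1}^2)\ \ (i\ge1).
\end{equation}

The pulse is $p_{2K}=\omega e^{-\omega}$, where $\omega=2^{K(1-\cos\varphi)}$. For $|\varphi|\le1/K$ we have $1\le\omega\le2$, and so $p_{2K}>1/4$. The integral $A$ of $p_{2K}$ over a period is therefore at least $1/(2K)$. For $\pi/m\le|\varphi|\le\pi$ we have $1-\cos\varphi\ge2/m^2$. Hence $\omega\ge4^k$ and $p_{2K}\le e^{-\omega/2}\le\eta$.

Add the constant variable $\kappa=1/(2KA)\in(0,1]$, and set $a_j=2K\kappa\,p_{2K}$, using the $j$th clock. Then $0\le a_j\le2K$, and $a_j$ has integral $1$ over a period. It is at most $2K\eta$ outside the \emph{window} $|\varphi|\le\pi/m$, taken modulo $2\pi$. The $m$ windows divide each period into consecutive intervals. We complete the system by
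\begin{equation}\label{eq:program}
\dot w=\sum_{j=1}^ma_j\,g_j(w).
\end{equation}
The full system has dimension $O(mK)$ and bounded degree $d_0$. Its coefficient sums, and its Lipschitz constant on the ball of radius $2$, are $O(mK)$.

\emph{The error.} We define an approximate solution on $[0,2\pi t']$. It uses the exact clocks. During the $j$th window of each period, its $w$-component moves along the segment between the corresponding consecutive states of the ideal execution, with speed proportional to $a_j$.

This approximate solution stays in the unit ball. The field $g_j$ is constant on the segment, and the integral of $a_j$ over its window is $1-O(K\eta)$. The residual in~\eqref{eq:program} is therefore $O(K^2\eta)$.

Now round the initial values to $t^2$ places. By Gr\"onwall's inequality, the true solution with these initial values differs from the approximate one by at most
\[
O(tK^2)\,2^{-t^2}\exp(O(mKt))<\tfrac1{10}.
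\]
In particular it stays in the ball of radius $2$. At $\theta=2\pi t'$, the acceptance coordinate is within $1/10$ of the correct bit.

\emph{Normalisation.} Divide all variables by $2$, and take all their monomials of degrees $1,\dots,d_0$ as the new variables. The resulting system is quadratic, has dimension $(\log t)^{O(1)}$, and its solution lies in the unit ball. Stretch time by an integer factor $\Lambda=O(mK)$, so that the coefficient sums are at most $1/100$. Choose an integer $T$ in $[2\pi t'\Lambda-2,\,2\pi t'\Lambda]$. At time $T$, the acceptance coordinate is within $\frac1{20}+\frac1{50}$ of $0$ or of $\frac12$, according to the answer. An error of $\frac18$ does not confuse the two cases.

\emph{The memory of the construction.} The digits of the initial stacks are read off from the word. The initial values of the clocks are elementary functions. They are computed to $O(t^2)$ places from truncated series by (F1)--(F3), where $xe^{-x}$ is replaced by $0$ for $x>t^3$.

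It remains to compute $A$. In the strip $|\operatorname{Im}\varphi|\le1/K$ we have $|\arg\omega|<\pi/3$, and hence $|\omega e^{-\omega}|\le1$. The trapezoidal rule with $O(Kt^2)$ nodes therefore gives $A$, and thus $\kappa$, to the required accuracy. All of this takes memory $(\log t)^{O(1)}$.
\end{proof}

\begin{corollary}\label{cor:barrier}
Let $\gamma>0$, and suppose that all normalised quadratic problems can be solved to $3$ places with memory $T^\gamma(N\ell)^{O(1)}$. Then every multitape Turing machine that halts within $t$ steps, on a word of length at most $t$, can be simulated with memory $t^\gamma(\log t)^{O(1)}$. If the solver runs in time $2^{\pl}$, then the simulation runs in time $2^{(\log t)^{O(1)}}$.
\end{corollary}

\begin{proof}
Run the solver on the problem of Theorem~\ref{th:simulation}, and recompute each bit of its input when it is needed. Each recomputation takes memory $(\log t)^{O(1)}$, and hence time $2^{(\log t)^{O(1)}}$.
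\end{proof}

\begin{remark}
Theorem~\ref{th:general} and Corollary~\ref{cor:barrier} together recover Williams's theorem up to logarithmic factors. As far as we know, no exponent below $1/2$ has been obtained for multitape machines, although $2/5$ has been announced for machines with one tape~\cite{OpenAI}. Nor do we know of any simulation with an exponent below $1$ that runs in quasi-polynomial time. A fast version of Theorem~\ref{th:general} would provide one.
\end{remark}

\section{Examples}

We apply the estimates to the two model problems of~\cite{KL}.

\subsection{The Lorenz system}

Consider
\begin{equation}\label{eq:lorenz}
\dot x=10(y-x),\qquad\dot y=28x-y-xz,\qquad\dot z=xy-\tfrac83z,\qquad u(0)=(1,0,0).
\end{equation}

\begin{corollary}
For integers $T\ge2$, the solution of~\eqref{eq:lorenz} at the times $1,2,\dots,T$ can be computed to $T$ places with memory $O(\sqrt{T\log T})$, in time $2^{O(\sqrt{T\log T})}$.
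\end{corollary}

\begin{proof}
The function $E=x^2+y^2+(z-38)^2$ satisfies
\[
\dot E=-20x^2-2y^2-\tfrac83z^2-\tfrac83(z-38)^2+\tfrac83\,38^2\le-2E+\tfrac83\,38^2 .
\]
Since $E(0)=1445$, we obtain $E<44^2$ and $\|u\|\le82$ for all times. Dividing $u$ by $100$ and stretching time by the factor $129$ gives a normalised problem with $\ell=O(\log T)$. We apply Theorem~\ref{th:fixed}, with $n=T+7$, at each output time in turn. The time bound holds because a halting machine cannot repeat a configuration.
\end{proof}

With $\mu$ bits of memory, the Lorenz system is thus computable up to a time of at least $c\mu^2/\log\mu$, for some constant $c>0$. The same holds, with other constants, for rational initial values in any bounded set whose length is polynomial in $T$. On the other hand, the Lorenz flow has positive topological entropy~\cite{GZ}. By Remark~\ref{rem:marching}, a time-stepping method that works for all initial values in a bounded set containing the attractor reaches only times of order $\mu$.

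\subsection{The Van der Pol oscillator}

For $\ddot u=1000(1-u^2)\dot u-u$ with $u(0)=2$ and $\dot u(0)=0$, the solution converges exponentially to a hyperbolic limit cycle. The stability factor $S(B)$ is then bounded independently of $B$ and $T$, although by a large constant. Theorem~\ref{th:stability} with a single slab gives memory $(\log(T+n))^{O(1)}$. The estimate thus adapts to the stability of the problem, and the square root arises only from sustained exponential growth of the dual solution.

\section{Conclusions}

We have shown that for polynomial systems with bounded solutions, the memory needed for pointwise accuracy at time $T$ grows at most like $\sqrt T$, up to logarithmic factors. The linear relation between precision and horizon in~\cite{KL} remains in force for time-stepping, and linear memory is necessary for right-hand sides of finite smoothness that are given by point values. For explicit polynomial systems such as the Lorenz system, it is not a limit of computability.

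The saving is paid for by extensive recomputation, and we do not propose the algorithm for practical use. Our lower bound is a reduction from Turing machines, and it uses systems whose dimension grows slowly with $T$. Whether the Lorenz system itself can be solved with memory $T^\gamma$ for some $\gamma<1/2$ remains open.

\end{document}
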